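# A Complete Scenario Test for the Optimality of Linear Decision Rules under Generic Right Hand Side Uncertainty

Claude

*Autonomous unpublished manuscript*

Abstract— **Linear decision rules (LDRs) often solve a robust dynamic problem exactly, but the known efficient certificates of this fact can be inconclusive. We give a conclusive test for robust linear programs with right hand side uncertainty and a compact convex uncertainty set. It applies when the LDR problem is strictly feasible and has a unique dual solution, which holds for almost every right hand side with finite LDR value. The test splits the dual solution into joint eigenvectors of rectangular matrix pencils. It either proves that LDRs are suboptimal or returns the smallest scenario tree certifying their optimality. For rational polytopes given by inequalities and any fixed number of stages, it runs in polynomial time, although computing the true optimal value of such instances is NP-hard. We also show that deciding optimality becomes intractable if dual uniqueness is dropped, if the coefficients of the design decisions are uncertain, or if the number of stages is unbounded.**

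## I. Introduction

In a dynamic robust optimization problem, *design decisions* are fixed at the outset, while *adaptive decisions* respond to uncertain parameters as these are revealed. Already the linear two-stage case is intractable [1], [3]. The usual remedy is to restrict the adaptive decisions to linear decision rules (LDRs) [1]. One then wants to know whether anything has been lost.

*A priori* results identify problem classes on which nothing is lost. Examples are simplicial uncertainty sets [4], certain one-dimensional control problems [5] and special recourse structures [6]. Leclère [7] has characterized the two-stage structures for which LDRs are exact for *all* right hand sides: the uncertainty set must be a simplex, or the homogenized dual recourse set must be simplicial. For other structures the answer depends on the instance.

*A posteriori* methods compare the LDR value of a given instance with a lower bound, such as the dual LDR bound of [8]. Hadjiyiannis, Goulart and Kuhn [2] obtained a bound from a *critical set* of scenarios, read off the multipliers of the LDR problem. They proved that LDRs are optimal if these scenarios are linearly independent. In their random polyhedral experiments, the bound recognized 99.6% of the instances in which LDRs were optimal, but they had no way of finding the right scenarios in the remaining cases. Later work supplied stronger bounds [9], further sufficient conditions [10], and convergent hierarchies whose exact levels can have exponential size [11]. To our knowledge, no efficient test has been shown to be necessary as well as sufficient, even for generic data.

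We provide such a test for problems with right hand side uncertainty and $T$ observation stages, where $T=1$ is the two-stage case. An instance is *nondegenerate* if its LDR problem is strictly feasible, has finite value and has a unique dual solution. Almost every right hand side with finite LDR value is nondegenerate. Our results are as follows.

1. For any compact convex uncertainty set, LDRs are optimal in a nondegenerate instance if and only if the dual solution passes an eigenvalue test. The eigenvalues then form the unique minimal certifying scenario tree (Theorem 3.4). For two-stage problems over ellipsoids, it follows that the critical set of [2] detects every nondegenerate instance with zero gap.
2. For a rational polytope given by inequalities, the test takes time $N^{O(T)}$, where $N$ is the input length. Even on a degenerate instance with finite LDR value, it either certifies optimality or exhibits arbitrarily small perturbations under which LDRs are suboptimal (Theorem 4.1).
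3. For two-stage problems over such polytopes whose dual optimal set has dimension $\gamma$, optimality can be decided in time $N^{O(\gamma+1)}$. If LDRs are suboptimal, a design decision that beats the LDR value is found as well (Theorem 4.2).
4. The question is NP-hard for degenerate instances, and for nondegenerate ones with uncertain design coefficients. With $T$ in the input it is coNP-hard for nondegenerate instances, and the exponent $O(T)$ is optimal under the Exponential Time Hypothesis (Section V).

The test is exact and algebraic. It does not measure the size of a positive gap, which remains NP-hard for nondegenerate instances.

We take from [2] the interpretation of LDR multipliers as moments of measures. For two stages, the resulting moment criterion for exactness is essentially the one in [7]. Recovering atoms from moments through joint eigenvalues is familiar in polynomial optimization [12], and robust control has related exactness tests [13]. Those tests assume rank conditions and are sufficient only. Uniqueness of decompositions under independence or extremality assumptions also appears in quantum information [14], [15]. Our key observation is that *every* extreme dual solution of an LDR problem satisfies the injectivity condition needed for extraction, at every node of the scenario tree. A failed extraction therefore proves suboptimality.

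Section II sets up the model and its dual. Section III develops the test, Section IV turns it into algorithms, and Section V establishes its limits. Two proofs are deferred to the Appendix.

*Notation:* We write $\mathscr P^*$ for the value of a problem $\mathscr P$, and $X^{(i)}$ and $X_{(i)}$ for row $i$ and column $i$ of a matrix. Coordinates of $\mathbb R^{k+1}$ are numbered from $0$, with unit vectors $e_a$. For $X\in\mathbb R^{(k+1)\times m}$, the vector $X[a]\in\mathbb R^m$ is row $a$ written as a column. Shorter vectors are embedded in $\mathbb R^{k+1}$ by appending zeros. The Dirac measure at $g$ is $\delta_g$.

## II. Problem Statement

Let $\Xi\subseteq\{\xi\in\mathbb R^{k+1}:\xi_0=1\}$ be non-empty, compact and convex, and let $0=k_0<k_1<\dots<k_T=k$. At stage $t$ the *history* $P_t\xi=(\xi_0,\dots,\xi_{k_t})$ is known. Put $\Xi_t=P_t\Xi$, and let $\mathscr K_t$ be the cone generated by $\Xi_t$. A history is always understood together with its stage.

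Each constraint $i\in\{1,\dots,m\}$ has a stage $\tau(i)\in\{0,\dots,T\}$. We study

$$
\begin{array}{ll}\inf & c^\top x\\ \text{s.t.} & Ax+\sum_{t=1}^T B_t\,y_t(P_t\xi)\le C\xi\quad\forall\xi\in\Xi,\end{array}\tag{$\mathscr P$}
$$

where $x\in\mathbb R^n$ and the $y_t$ are continuous functions. We require $B_t^{(i)}=0$ for $t>\tau(i)$ and $C_{ia}=0$ for $a>k_{\tau(i)}$. The linear space of such matrices $C$ is denoted by $\mathscr C$. A worst-case objective is modeled by an epigraph variable in $x$, so the problem of [2] is a case with $T=1$.

Restricting the $y_t$ to linear functions gives the problem $\mathscr U$. For finite $Z\subseteq\Xi$, the linear program $\mathscr P(Z)$ retains the constraints of stage $0$ and imposes the others only for $\xi\in Z$. Thus

$$\mathscr P^*(Z)\le\mathscr P^*\le\mathscr U^*.$$

We say that *LDRs are optimal* if $\mathscr P^*=\mathscr U^*$, and call $Z$ a *certificate* if $\mathscr P^*(Z)=\mathscr U^*$. A certificate also rules out improvements by discontinuous rules.

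The conic dual of $\mathscr U$, with variable $\Lambda\in\mathbb R^{(k+1)\times m}$, is

$$
\begin{array}{ll}\sup & -\operatorname{tr}(C\Lambda)\\ \text{s.t.} & \Lambda_{(i)}\in\mathscr K_{\tau(i)}\quad\forall i,\\ & A^\top\Lambda[0]=-c,\\ & B_t^\top\Lambda[a]=0\quad\forall t\ge1,\ 0\le a\le k_t.\end{array}\tag{$\mathscr D$}
$$

Problem $\mathscr U$ is *strictly feasible* if some LDR satisfies all constraints strictly on $\Xi$. If $\mathscr U^*$ is finite, and either $\mathscr U$ is strictly feasible or $\Xi$ is a polytope, then $\mathscr D$ attains the value $\mathscr U^*$. The instance is *nondegenerate* if $\mathscr U^*$ is finite, $\mathscr U$ is strictly feasible, and $\mathscr D$ has exactly one optimal solution.

**Proposition 2.1:** Fix all data except $C$. Lebesgue almost every $C\in\mathscr C$ with finite $\mathscr U^*$ is nondegenerate. If $\Xi$ is a polytope, the exceptions lie in finitely many hyperplanes, and uniqueness of the dual solution alone implies nondegeneracy.

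*Proof:* The function $C\mapsto\mathscr U^*$ is convex, so the boundary of its domain is a null set. At an interior point, $C-\varepsilon\mathbf 1e_0^\top$ lies in the domain for some $\varepsilon>0$, which gives strict feasibility. If the value at an interior point is finite, the function is proper and is differentiable almost everywhere in the interior [17, Theorems 7.2 and 25.5]. Each dual solution $\Lambda$ yields the subgradient $-\Lambda^\top\in\mathscr C$, so differentiability implies uniqueness.

For a polytope the function is piecewise linear on a polyhedral domain. Moreover, a unique solution of the linear program $\mathscr D$ stays optimal under small changes of $C$. Such a $C$ is therefore an interior point of the domain. ■

*Remark 1:* Adding a fixed LDR to the decisions changes $C$ but affects neither nondegeneracy nor the gap. By Fubini's theorem, the almost-everywhere statement thus survives if we hold at zero any group of right hand sides that such a shift can always eliminate. This applies to a group of sign constraints, or alternatively to the epigraph constraint $d^\top y\le\theta$ of [2] when $d\neq0$. State equations should be eliminated beforehand, since they preclude strict feasibility.

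### Dual solutions as moments

Consider finite nonnegative Borel measures $q_i$ on $\Xi_{\tau(i)}$. They induce $\mathbb R^m$-valued measures $\mu_t$ on $\Xi_t$ through

$$\mu_t(G)_i=\begin{cases}q_i(\{\xi:P_t\xi\in G\})&\text{if }\tau(i)\ge t,\\0&\text{otherwise.}\end{cases}$$

We call $q$ a *realization* of a feasible point $\Lambda$ of $\mathscr D$ if

$$\Lambda_{(i)}=\int\xi\,q_i(\mathrm d\xi)\quad\forall i,\qquad B_t^\top\mu_t=0\quad\forall t\ge1.\tag{1}$$

The second group of conditions will be called the *balance equations*.

**Lemma 2.2:** (a) If a feasible point of $\mathscr D$ with value $\mathscr U^*$ has a realization, then LDRs are optimal. If this realization is supported on histories of points of a finite set $Z$, then $Z$ is a certificate.

(b) If the instance is nondegenerate and LDRs are optimal, then the dual solution has a realization. For every certificate $Z$, it has one supported on $\Xi_0$ and the histories of points of $Z$.

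*Proof:* (a) Integrate constraint $i$ against $q_i$ and sum over $i$. The terms in $y_t$ vanish by balance, leaving $c^\top x\ge-\operatorname{tr}(C\Lambda)=\mathscr U^*$. Only constraints on the support of $q$ are used.

(b) A convex program with finite value, whose constraints hold strictly at some point with respect to a cone with non-empty interior in a normed space, has Lagrange multipliers attaining that value [16, Section 8.6]. Apply this to $\mathscr P$, with constraint $i$ taking values in the continuous functions on $\Xi_{\tau(i)}$. The multipliers are nonnegative measures $q_i$. Let $\Lambda$ be the matrix of their first moments.

Since the Lagrangian is bounded below, $A^\top\Lambda[0]=-c$ and the balance equations hold. Integrating $\xi_a$ against the latter shows that $\Lambda$ is feasible in $\mathscr D$. Its value is $\mathscr P^*=\mathscr U^*$, so it is the dual solution. For the last claim, use the linear programming multipliers of $\mathscr P(Z)$ in the same way. ■

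## III. The Eigenvalue Test

A unique dual solution is an extreme point of the feasible set of $\mathscr D$. We now show how to decide whether an extreme point has a realization.

For feasible $\Lambda$, define the linear spaces

$$S_i=\{v:\ \Lambda_{(i)}\pm\varepsilon v\in\mathscr K_{\tau(i)}\text{ for some }\varepsilon>0\}.$$

Taking $\varepsilon=1$ shows that

$$v\in\mathscr K_{\tau(i)}\ \text{ and }\ \Lambda_{(i)}-v\in\mathscr K_{\tau(i)}\quad\Longrightarrow\quad v\in S_i.\tag{2}$$

Let $\pi_t$ be the diagonal $m\times m$ projection onto the indices with $\tau(i)\ge t$. Note that $B_s^\top\pi_t=B_s^\top$ for $s\ge t$. Put

$$r_t=\max\{1,\ \operatorname{rank}(\pi_t[A\ B_1\cdots B_{t-1}])\}\le m.$$

The rank counts the linear functions of earlier decisions that still matter at stage $t$. In particular, $r_1\le n$.

For $t\ge1$ and $h\in\Xi_{t-1}$, let $L_h$ be the space of all $X\in\mathbb R^{(k+1)\times m}$ such that

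- (L1) $X_{(i)}\in S_i$ if $\tau(i)\ge t$, and $X_{(i)}=0$ otherwise;
- (L2) $B_s^\top X[a]=0$ for all $s\ge t$ and $a\le k_s$;
- (L3) $X[a]=h_aX[0]$ for all $a\le k_{t-1}$.

**Lemma 3.1:** If $\Lambda$ is extreme, then $X\mapsto X[0]$ is injective on $L_h$, and $\dim L_h\le r_t$.

*Proof:* Suppose that $X\in L_h$ satisfies $[A\ B_1\cdots B_{t-1}]^\top X[0]=0$. For $s<t$ and $a\le k_s$, condition (L3) gives $B_s^\top X[a]=h_aB_s^\top X[0]=0$. Together with (L2), this shows that $X$ solves all homogeneous equations of $\mathscr D$. By (L1), both $\Lambda+\varepsilon X$ and $\Lambda-\varepsilon X$ are feasible for small $\varepsilon>0$. Hence $X=0$. Both claims follow, since $X[0]=\pi_tX[0]$. ■

For each $g\in\mathbb R^{k_t+1}$ with $P_{t-1}g=h$, define

$$E_g=\{X\in L_h:\ X[a]=g_aX[0]\ \ \forall a\le k_t\}.$$

Choose a basis $X^1,\dots,X^r$ of $L_h$, and let $M_a$ be the $m\times r$ matrix with columns $X^j[a]$. In this basis,

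$$E_g=\bigcap_{k_{t-1}<a\le k_t}\ker(M_a-g_aM_0).\tag{3}$$

Thus $E_g$ is a joint eigenspace of rectangular pencils.

**Lemma 3.2:** If $X\mapsto X[0]$ is injective on $L_h$, then the spaces $E_g$ are linearly independent. In particular, at most $\dim L_h$ of them are nonzero.

*Proof:* Otherwise take a shortest relation $\sum_gX_g=0$ with distinct $g$ and $0\ne X_g\in E_g$. It involves two points $g',g''$ that differ in some coordinate $a$. The matrix $Y=\sum_g(g_a-g'_a)X_g$ belongs to $L_h$, and

$$Y[0]=\sum_gX_g[a]-g'_a\sum_gX_g[0]=0.$$

Hence $Y=0$. This relation involves $g''$ but not $g'$, contradicting minimality. ■

**The test.** Given an extreme point $\Lambda$, grow a tree of histories. Its root is $e_0$, at stage $0$, and carries the matrix $X_{e_0}=\Lambda$. For $t=1,\dots,T$, process every node $h$ of stage $t-1$ as follows.

1. Write
$$X_h\pi_t=\sum_gX_g,\qquad 0\ne X_g\in E_g,\tag{4}$$
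where the sum may be empty. *Reject* if this is impossible.
2. *Reject* if some term has $g\notin\Xi_t$ or $X_g[0]\not\ge0$. Otherwise make the points $g$ in (4) the children of $h$.

*Accept* if no rejection occurs. By induction, $X_h\pi_t\in L_h$ at each node. By Lemmas 3.1 and 3.2, the decomposition (4) is unique and has at most $r_t$ terms.

**Theorem 3.3:** An extreme point $\Lambda$ of the feasible set of $\mathscr D$ has a realization if and only if the test accepts. The realization is then unique, and is given by

$$q_i=\sum_{g\text{ node of stage }\tau(i)}X_g[0]_i\,\delta_g.\tag{5}$$

The atoms of $\mu_t$ are exactly the nodes of stage $t$, with $\mu_t(\{g\})=X_g[0]$.

*Proof:* Suppose that the test accepts, and define $q$ by (5). Let $g$ be a node of stage $t\le\tau(i)$. By repeated use of (4), column $i$ of $X_g$ equals

$$\sum_{g'}X_{g'}[0]_i\,g',$$

where $g'$ ranges over the nodes of stage $\tau(i)$ in the subtree rooted at $g$. At the root, this is the moment condition in (1). At a general node, its zeroth coordinate gives $\mu_t(\{g\})=X_g[0]$. For $t\geq1$ this vector is nonzero by Lemma 3.1, and $B_t^\top X_g[0]=0$ by (L2). Thus $q$ is a realization.

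Conversely, let $q$ be any realization. For a Borel set $G\subseteq\Xi_t$, let $X^t(G)$ be the matrix with columns

$$X^t(G)_{(i)}=\int_{\{P_t\xi\in G\}}\xi\,q_i(\mathrm d\xi)\quad\text{for }\tau(i)\ge t,$$

and with all other columns zero. We prove by induction that the test reaches stage $t$, that $\mu_t$ is concentrated on the nodes of that stage, and that $X^t(\{g\})=X_g$ at each of them. This is clear for $t=0$.

Let $h$ be a node of stage $t-1$, and put $\Gamma=\{g\in\Xi_t:P_{t-1}g=h\}$. By induction, $X^t(\Gamma)=X_h\pi_t$. We claim that $X^t(G)\in L_h$ for every Borel set $G\subseteq\Gamma$. Condition (L1) follows from (2), and (L3) from the definition of $\Gamma$. For (L2), let $s\ge t$ and $a\le k_s$. Balance gives

$$B_s^\top X^t(G)[a]=\int_{\{P_t\xi\in G\}}\xi_a\,B_s^\top\mu_s(\mathrm d\xi)=0.$$

The matrix measure $X^t$ has a density $\Phi$ with respect to $\nu=\mathbf 1^\top\mu_t$. By the claim, $\Phi(g)\in L_h$ for $\nu$-almost every $g\in\Gamma$. For $a\le k_t$ we have $X^t(G)[a]=\int_Gg_a\,\mu_t(\mathrm dg)$. Hence, almost everywhere,

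$$\Phi(g)[a]=g_a\Phi(g)[0],\qquad \mathbf 1^\top\Phi(g)[0]=1.$$

Thus $0\ne\Phi(g)\in E_g$ for $\nu$-almost every $g\in\Gamma$. By Lemma 3.2, the restriction of $\nu$ to $\Gamma$ has finite support.

It follows that $X_h\pi_t=\sum_gX^t(\{g\})$, summed over the atoms in $\Gamma$. This is a decomposition of the form (4), and therefore the only one. Its terms pass step 2. Finally, the induction hypothesis implies that $\mu_t$ is concentrated on the union of the sets $\Gamma$. This completes the induction and proves (5). ■

**Theorem 3.4 (Complete test):** In a nondegenerate instance with compact convex $\Xi$, LDRs are optimal if and only if the test accepts the dual solution. In that case, a finite set $Z\subseteq\Xi$ is a certificate if and only if every node other than the root is a history of a point of $Z$. In particular, there is a certificate with

$$|Z|\le r_1r_2\cdots r_T.$$

*Proof:* Combine Lemma 2.2 with Theorem 3.3. The tree has at most $r_1\cdots r_T$ leaves, and extending each leaf to a point of $\Xi$ gives a certificate. ■

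### The critical set revisited

For $T=1$, the critical set of [2] is

$$\Delta=\{\Lambda_{(i)}/\Lambda_{0i}:\ \tau(i)=1,\ \Lambda_{(i)}\ne0\}.$$

By (5), when LDRs are optimal its points are averages of the scenarios that a certificate must contain. For strictly convex sets, this averaging loses nothing.

**Corollary 3.5:** Let $T=1$, and suppose that every relative boundary point of $\Xi$ is extreme, as for an ellipsoid. In a nondegenerate instance, LDRs are optimal if and only if $\mathscr P^*(\Delta)=\mathscr U^*$.

*Proof:* Sufficiency is immediate. Suppose that LDRs are optimal, and let $g$ be a node of stage $1$. Then $X_g=gw^\top$ with $w\ne0$, and $g\in S_i$ whenever $w_i\neq0$. If one of these columns $\Lambda_{(i)}$ spans an extreme ray of $\mathscr K_1$, then $S_i$ is the line through it, and $g\in\Delta$.

Otherwise $\Xi$ is not a singleton, and all these $S_i$ equal $\operatorname{span}\mathscr K_1$. Let $z\neq0$ be a difference of two points of $\Xi$. Then $zw^\top$ is a nonzero element of $L_{e_0}$ with vanishing row $0$, contrary to Lemma 3.1. Hence $\Delta$ contains every node of stage $1$, and Theorem 3.4 applies. ■

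For polytopes, the critical set can fail badly on an open set of instances.

*Example 1:* Let $\Xi$ be the simplex spanned by the rows of a Hadamard matrix of order $k+1\geq 4$ whose zeroth column is $\mathbf 1$. Consider

$$\min\Big\{\theta:\ y_p(\xi)\ge\pm(\xi_p-x_p)\ \ (p=1,\dots,k),\quad\sum_py_p(\xi)\le\theta\quad\forall\xi\in\Xi\Big\}.\tag{6}$$

The choice $x=0$, $y=\mathbf 1$ costs $k$. Averaging over the vertices shows that no rule costs less, so $\mathscr P^*=\mathscr U^*=k$.

Let $\lambda$ be the dual column of the last constraint, and $\lambda_{p\pm}$ those of the others. They satisfy $\lambda_{p+}+\lambda_{p-}=\lambda$ and $e_0^\top\lambda_{p\pm}=\frac12$. Optimality forces $\lambda_{p\pm}$ to be a combination of vertices with $\xi_p=\pm1$. Consequently $\lambda=e_0$, which is the uniform average of the vertices. Uniqueness of barycentric coordinates and orthogonality then give $\lambda_{p\pm}=\frac12(e_0\pm e_p)$.

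The instance is therefore nondegenerate, with $\Delta=\{e_0\}\cup\{e_0\pm e_p: 1\le p\le k\}$ and $\mathscr P^*(\Delta)=1$. The critical set leaves a factor $k$ unresolved although the gap is zero. Small changes of $C$ leave $\Delta$ unchanged and move these values only slightly.

Our test returns the $k+1$ vertices. By Theorem 3.4, all of them are needed, so the bound $r_1\le n=k+1$ is attained. This also shows that the assertion in [2, Theorem 4.2] that one well-chosen scenario suffices does not hold in the presence of design decisions.

## IV. Polynomial-Time Certificates

In this section all data are rational, with encoding length $N$, and $\Xi=\{\xi:F\xi\ge0,\ \xi_0=1\}$ is a polytope. We include $e_0^\top$ among the rows of $F$, so that $\mathscr K_T=\{\xi:F\xi\ge0\}$.

**Theorem 4.1:** There is an algorithm that, for every instance with finite $\mathscr U^*$, runs in time $N^{O(T)}$ and returns one of the following:

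- (i) a certificate $Z$ with $|Z|\le r_1\cdots r_T$;
- (ii) a matrix $D\in\mathscr C$ such that LDRs are suboptimal for the right hand side $C+\varepsilon D$, for every $\varepsilon>0$.

The algorithm also determines whether the instance is nondegenerate. If so, it returns $D=0$ in case (ii), and thus decides whether LDRs are optimal.

*Proof:* See Appendix. ■

In particular, the algorithm finds a certificate whenever LDRs are optimal for all right hand sides in some neighborhood of $C$. The neighborhood may be arbitrarily small, and the instance may be degenerate.

### Degenerate two-stage problems

For two stages, bounded degeneracy can be handled exactly, and a negative answer can be made constructive.

**Theorem 4.2:** Let $T=1$, let $\mathscr U^*$ be finite, and let the optimal set of $\mathscr D$ have dimension $\gamma$. In time $N^{O(\gamma+1)}$ one can compute either a certificate or a design decision $x'$ that is feasible in $\mathscr P$ and satisfies $c^\top x'<\mathscr U^*$.

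*Proof:* Write $y_1(\xi)=Y\xi$. Problem $\mathscr U$ is a linear program in which each constraint with $\tau(i)=1$ reads

$$(C-Axe_0^\top-B_1Y)^{(i)}=\rho_i^\top F,\qquad\rho_i\ge0.$$

Compute a strictly complementary optimal pair $(x^*,Y^*,\rho)$ and $\Lambda$ by linear programming [18]. Then $\rho_{if}>0$ exactly when $F^{(f)}\Lambda_{(i)}=0$. Hence every $\xi\in\Xi$ at which this LDR makes constraint $i$ tight belongs to $S_i$.

Let $L=L_{e_0}$ and $L^0=\{X\in L:X[0]=0\}$. For $X\in L^0$ and small $\varepsilon$, both $\Lambda\pm\varepsilon X$ are feasible, and hence optimal. Thus $\dim L^0\le\gamma$.

Put $W=\{w\ge0:w=\pi_1w,\ B_1^\top w=0\}$. By Farkas' lemma, $x$ is feasible in $\mathscr P$ if and only if it satisfies the constraints of stage $0$ and

$$w^\top(C\xi-Ax)\ge0\tag{7}$$

for all vertices $\xi$ of $\Xi$ and all generators $w$ of extreme rays of $W$. Here a continuous rule is obtained from its values at the vertices by interpolation on a triangulation.

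Call a vertex $\xi$ *binding* if (7) is tight at $x^*$ for some such $w$. Since $B_1^\top w=0$, the LDR then makes every constraint in the support of $w$ tight at $\xi$. It follows that $0\ne\xi w^\top\in L$.

We next enumerate the binding vertices. For a set $J$ of rows of $F$, let $L(J)=\{X\in L:F_JX=0\}$. For each vertex $\xi$, there is a set $J$ of at most $\gamma$ rows, all tight at $\xi$, such that

$$L(J)\cap L^0=\{0\}.\tag{8}$$

To see this, start with $J=\emptyset$. A nonzero $X\in L(J)\cap L^0$ has a nonzero column whose zeroth entry vanishes. This column is not a multiple of $\xi$, so some row tight at $\xi$ does not annihilate it. Adding that row to $J$ lowers the dimension of the intersection.

Now inspect all $J$ with $|J|\le\gamma$ that satisfy (8). The proof of Lemma 3.2 applies to $L(J)$, so this space has at most $m$ joint eigenvalues. The rational ones can be computed in polynomial time, as in part (c) of the proof of Theorem 4.1. Let $Z$ collect those lying in $\Xi$. A binding vertex $\xi$ satisfies $\xi w^\top\in L(J)$ for its own set $J$, and therefore belongs to $Z$.

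If $\mathscr P^*(Z)=\mathscr U^*$, return $Z$. Otherwise compute $x_Z$ feasible in $\mathscr P(Z)$ with $c^\top x_Z<\mathscr U^*$, and put $x'=x^*+\varepsilon(x_Z-x^*)$. The constraints of stage $0$ and the inequalities (7) with $\xi\in Z$ hold for all $\varepsilon\in[0,1]$.

The remaining inequalities (7) are strict at $x^*$. Both they and $x^*$ have encoding length polynomial in $N$, so their slacks are at least $2^{-\operatorname{poly}(N)}$ and their coefficients at most $2^{\operatorname{poly}(N)}$. Hence $x'$ is feasible for an explicit $\varepsilon=2^{-\operatorname{poly}(N)}/(1+\|x_Z-x^*\|_1)$. ■

## V. Limits of Efficient Certification

Polynomial-time decidability in Theorem 4.1 rests on three assumptions: nondegeneracy, a deterministic matrix $A$, and a fixed horizon. None can be dropped unless P = NP. All uncertainty sets below are polytopes given by inequalities.

### A. Degeneracy

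The first reduction follows the standard pattern of maximizing a norm over a polytope.

**Theorem 5.1:** For $T=1$, deciding whether LDRs are optimal is NP-hard. For each fixed $\eta\in(0,\frac23)$, it is also NP-hard to distinguish $\mathscr U^*-\mathscr P^*\le\eta$ from $\mathscr U^*-\mathscr P^*\ge\frac23$ on nondegenerate instances.

*Proof:* Take a 3-SAT formula in $k$ variables, with three distinct variables per clause. Represent literals by $\pm\xi_p$. Let $\Xi$ consist of the points of $\{1\}\times[-1,1]^k$ at which the literals of each clause sum to at least $-1$. Consider (6) with the variables $x_p$ deleted.

Since $e_0\pm e_p\in\Xi$, each feasible LDR has $y_p(e_0)\ge1$. Thus $\mathscr U^*=k$. On the other hand, $\mathscr P^*=\max_{\xi\in\Xi}\sum_p|\xi_p|$, which equals $k$ if the formula is satisfiable. If a point of $\Xi$ has $|\xi_p|>\frac13$ for all $p$, then its signs satisfy every clause. Hence $\mathscr P^*\le k-\frac23$ for an unsatisfiable formula.

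For the second claim, replace $C$ by $C+\varepsilon D$, with $D$ from part (d) of the proof of Theorem 4.1. This makes the instance nondegenerate, preserves $\mathscr U^*$, and relaxes the constraints. It lowers $\mathscr P^*$ by at most $\varepsilon\sum_i\max_{\xi\in\Xi}D^{(i)}\xi$, since the relaxation can be offset by increasing the $y_p$ and $\theta$. Choose $\varepsilon$ to make this at most $\eta$. ■

### B. Uncertain design coefficients

**Theorem 5.2:** Let $T=1$, and allow $A$ to depend linearly on $\xi$. Deciding whether LDRs are optimal is NP-hard on a family of nondegenerate instances in which $\Xi$ is a cube and the answer is the same for every $C$.

*Proof:* Let $R$ be a symmetric $k\times k$ matrix with unit diagonal and entries in $[-1,1]$. Deciding whether $R\in\operatorname{conv}\{vv^\top:v\in\{\pm1\}^k\}$ is NP-complete, being affinely equivalent to membership in the correlation polytope [19].

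Let $\Xi=\{1\}\times[-1,1]^k$. With design variables $z\in\mathbb R^{k+1}$ and $H\in\mathbb R^{k\times(k+1)}$, minimize $z_0-\sum_{p,a\ge1}R_{pa}H_{pa}$ subject to

$$\pm H^{(p)}\xi-y_p(\xi)\le C^{(p\pm)}\xi,\qquad\sum_py_p(\xi)-z^\top\xi\le C^{(0)}\xi.$$

For every $C$, the LDR problem is strictly feasible. Its dual has the single feasible point $\lambda=e_0$, $\lambda_{p\pm}=\frac12(1,\pm R^{(p)})^\top$. Lemma 2.2 holds with the same proof, so LDRs are optimal exactly when this point has a realization.

Balance requires $q_{p+}+q_{p-}=q_0$. Thus $q_{p\pm}=\frac12(1\pm\phi_p)q_0$ for a probability measure $q_0$ and functions $|\phi_p|\le1$. The moment conditions become

$$\mathbb E\,\xi_p=\mathbb E\,\phi_p=0,\qquad\mathbb E\,\phi_p\xi_a=R_{pa}\qquad(p,a\geq1).$$

The equation $R_{pp}=1$ forces $\phi_p=\xi_p\in\{\pm1\}$ almost surely, so $R$ lies in the stated convex hull. Conversely, a distribution of sign vectors representing $R$ gives a realization after symmetrization under $v\mapsto-v$. ■

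### C. Long horizons

**Theorem 5.3:** If $T$ is part of the input, deciding whether LDRs are optimal is coNP-hard on nondegenerate instances. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $f(T)N^{o(T)}$ for any computable $f$. Both statements hold when $\Xi$ is a product of simplices and neither nondegeneracy nor the answer changes under perturbations of $C$ within $\mathscr C$ smaller than $1/(2T+2)$ per entry.

*Proof:* See Appendix. ■

## Appendix

**Proof of Theorem 4.1.** We use the standard facts that linear programs over projections of rational polyhedra, including the computation of relative interior points, are solvable in polynomial time, and that a non-empty rational polyhedron contains a point of polynomial encoding length [18].

*a) An extreme dual solution.* Over the optimal set of $\mathscr D$, first minimize $\mathbf 1^\top\Lambda[0]$. This selects a non-empty bounded face. Minimizing the entries of $\Lambda$ lexicographically over that face gives an extreme point $\Lambda$ of polynomial encoding length. Uniqueness is checked by minimizing and maximizing each entry over the optimal set.

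To compute $S_i$, put $t=\tau(i)$. Let $J$ be the set of rows of $F$ that vanish on the entire fiber $\{\zeta\in\mathscr K_T:P_t\zeta=\Lambda_{(i)}\}$. Then $S_i=P_t\ker F_J$. Indeed, a relative interior point of the fiber can be moved both ways along $\ker F_J$ without leaving $\mathscr K_T$. Conversely, preimages in $\mathscr K_T$ of $\Lambda_{(i)}\pm\varepsilon v$ have their midpoint in the fiber, so both lie in $\ker F_J$.

*b) Accepted trees are rational.* Suppose that the test accepts. Keep the shape of the tree and the weights $X_g[0]$, but replace each node $g$ of stage $t$ by a variable point $\tilde g\in\Xi_t$. Require that $\tilde g$ extend the point assigned to its parent, and that

$$\tilde g\in S_i\quad\text{whenever }\tau(i)=t\text{ and }X_g[0]_i>0.$$

These conditions involve only the signs of the weights. They define a projection of a rational polyhedron of encoding length $N^{O(T)}$, and the actual nodes satisfy them.

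For any solution, move the atoms in (5) from $g$ to $\tilde g$. The induced measures are $\tilde\mu_t=\sum_gX_g[0]\delta_{\tilde g}$, so balance is preserved. The new moment matrix $\tilde\Lambda$ is feasible in $\mathscr D$, has its columns in the spaces $S_i$, and satisfies $\tilde\Lambda[0]=\Lambda[0]$. Hence $\tilde\Lambda-\Lambda\in L_{e_0}$, and Lemma 3.1 gives $\tilde\Lambda=\Lambda$.

By uniqueness in Theorem 3.3, each $\tilde g$ is one of the original nodes. The solution set is thus finite and convex, and so consists of one point. All nodes are therefore rational, with encoding length at most an explicit bound $\beta=N^{O(T)}$.

*c) Running the test.* At a node $h$, compute the matrices $M_a$ in (3). Since $M_0$ has full column rank, $E_g\ne\{0\}$ implies that $g_a$ is an eigenvalue of

$$(M_0^\top M_0)^{-1}M_0^\top M_a.$$

The rational eigenvalues are found in polynomial time by factoring the characteristic polynomial [21]. Fix the coordinates of $g$ one at a time, retaining only partial vectors for which the corresponding kernels have nonzero intersection. The proof of Lemma 3.2 also applies to partial vectors, so at most $\dim L_h\le m$ survive at each step. This finds all rational $g$ with $E_g\ne\{0\}$.

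Discard those of encoding length above $\beta$, and attempt (4) with the rest. By part (b) and the uniqueness of (4), this restricted procedure accepts exactly when the test does.

At most $(T+1)m^T$ nodes are processed. The matrices $X_g$ computed up to any point are the unique solution of the linear system formed by the conditions $X_g\in E_g$ and the equations (4) used so far. They therefore have encoding length $N^{O(T)}$. Testing $g\in\Xi_t$ and extending leaves to points of $\Xi$ are linear programs. The total time is $N^{O(T)}$. On acceptance, Theorem 3.3 and Lemma 2.2(a) give outcome (i).

*d) The perturbation.* For each $i$, choose $(D^{(i)})^\top$ in the relative interior of

$$\{v\in\mathbb R^{k_{\tau(i)}+1}:\ v=F^\top\rho\text{ for some }\rho\ge0,\ \ v^\top\Lambda_{(i)}=0\}.$$

This functional is nonnegative on $\mathscr K_{\tau(i)}$. It vanishes there exactly on the smallest face containing $\Lambda_{(i)}$, which is $\mathscr K_{\tau(i)}\cap S_i$.

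For the right hand side $C+\varepsilon D$ with $\varepsilon>0$, every dual feasible point thus has value at most $\mathscr U^*$, and $\Lambda$ attains it. Any other maximizer $\Lambda'$ has its columns in the spaces $S_i$. Then $\Lambda\pm\varepsilon'(\Lambda'-\Lambda)$ is feasible for small $\varepsilon'>0$, and extremality gives $\Lambda'=\Lambda$.

By Proposition 2.1, the perturbed instance is nondegenerate, with dual solution $\Lambda$. The test does not involve $C$. If it rejects, Theorem 3.4 therefore gives outcome (ii). If the original instance is nondegenerate, that theorem applies with $D=0$. ■

**Proof of Theorem 5.3.** Deciding whether a graph has a clique of size $T$ is NP-complete, and under ETH it has no algorithm with running time $f(T)N^{o(T)}$ [20]. Let $V$ be the vertex set and $T\ge3$. By adding vertices, we may assume that at least half of them are isolated. Put $\kappa=\binom T2$.

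*a) A signed measure.* Let $\sigma$ be the signed measure on $V^T$ whose density with respect to the uniform distribution is

$$\frac1\kappa\Big(\kappa-1-\#\{s<t:\ v_sv_t\text{ is an edge}\}\Big).$$

Then $\sigma\ge0$ if and only if there is no $T$-clique. The one-dimensional marginals of $\sigma$ are always positive: given one coordinate, each pair is an edge with probability at most $\frac12$, and $\kappa-1>\kappa/2$.

Expanding the edge count gives

$$\sigma=\sum_jb_j\,p_{j1}\otimes\dots\otimes p_{jT},$$

with at most $1+\kappa|V|^2$ terms and $|b_j|\le1$. Each $p_{jt}$ is a uniform or a Dirac distribution on $V$.

*b) The instance.* Let $\xi=(1,\zeta_1,\dots,\zeta_T)$, where $\zeta_t$ is revealed at stage $t$ and ranges over the probability simplex on $V$. Identify $V^T$ with the vertices of $\Xi$.

Introduce a decision $u_{jtv}$ at stage $t-1$ for all $j$, $t\in\{1,\dots,T\}$ and $v\in V$, and one decision $y$ at stage $T$. Abbreviate $\bar u_{jt}=\sum_vp_{jt}(v)u_{jtv}$ for $t\le T$, and $\bar u_{j,T+1}=b_jy$. The problem is

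$$
\begin{array}{lll}\inf&\sum_j\bar u_{j1}\\ \text{s.t.}&\bar u_{j,t+1}-u_{jtv}\le1-\zeta_t(v)\quad\forall j,t,v&(\text{stage }t),\\&-y\le0&(\text{stage }T).\end{array}
$$

Its size is polynomial in $T$ and $|V|$. Denote the dual columns by $\lambda_{jtv}$ and $\lambda_y$, and put $\bar\lambda_{jt}=\sum_v\lambda_{jtv}$ and $\bar\lambda_{j0}=e_0$. The equations of $\mathscr D$ are

$$P_{t-1}\lambda_{jtv}=p_{jt}(v)\,\bar\lambda_{j,t-1},\qquad\lambda_y=\sum_jb_j\bar\lambda_{jT}.\tag{9}$$

The objective is $-\omega$, where $\omega=\sum_{j,t,v}\omega_{jtv}$, and $\omega_{jtv}\ge0$ is the zeroth entry of $\lambda_{jtv}$ minus its entry in position $(t,v)$.

*c) Uniqueness and stability.* The condition $\omega=0$ and (9) determine a single matrix $\Lambda^*$, given by

$$\lambda^*_{jtv}=p_{jt}(v)\,(1,p_{j1},\dots,p_{j,t-1},e_v),\qquad\lambda^*_y=\int\xi\,\sigma(\mathrm d\xi).$$

It is feasible because the marginals of $\sigma$ are positive.

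For any feasible $\Lambda$, let $d_{jt}=\sum_v\|\lambda_{jtv}-\lambda^*_{jtv}\|_1$ and $d_{j0}=0$. By (9), the coordinates before block $t$ contribute at most $d_{j,t-1}$ to $d_{jt}$. The zeroth entries are fixed by (9), so block $t$ contributes exactly $2\sum_v\omega_{jtv}$. Hence $\sum_jd_{jt}\le2\omega$ for every $t$.

Since $|b_j|\le1$, we also have $\|\lambda_y-\lambda_y^*\|_1\le2\omega$. The entrywise $\ell_1$ distance from $\Lambda$ to $\Lambda^*$ is therefore at most $(2T+2)\omega$. Thus $\Lambda^*$ remains the unique dual solution under all the stated perturbations.

*d) Realizability.* In a realization of $\Lambda^*$, the measure $q_{jtv}$ must be concentrated on $\{\zeta_t=e_v\}$, and $q_{j1v}$ has mass $p_{j1}(v)$. For $t\geq 2$, balance requires the marginal of $q_{jtv}$ on $\Xi_{t-1}$ to equal $p_{jt}(v)\sum_{v'}q_{j,t-1,v'}$. By induction,

$$q_{jtv}=p_{jt}(v)\;p_{j1}\otimes\dots\otimes p_{j,t-1}\otimes\delta_v.$$

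The balance equation for $y$ then gives $q_y=\sigma$. Conversely, these measures form a realization whenever $\sigma\ge0$. By Lemma 2.2, LDRs are optimal if and only if the graph has no $T$-clique. ■

## References

[1] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski, "Adjustable robust solutions of uncertain linear programs," *Math. Program.*, vol. 99, no. 2, pp. 351–376, 2004.

[2] M. J. Hadjiyiannis, P. J. Goulart, and D. Kuhn, "A scenario approach for estimating the suboptimality of linear decision rules in two-stage robust optimization," in *50th IEEE Conf. on Decision and Control and European Control Conf.*, 2011.

[3] M. Poss, J. Kurtz, M. Goerigk, and D. Henke, "The complexity landscape of robust (integer) linear programming," arXiv:2608.21574, 2026.

[4] D. Bertsimas and V. Goyal, "On the power and limitations of affine policies in two-stage adaptive optimization," *Math. Program.*, vol. 134, pp. 491–531, 2012.

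[5] D. Bertsimas, D. Iancu, and P. Parrilo, "Optimality of affine policies in multistage robust optimization," *Math. of Operat. Res.*, vol. 35, no. 2, pp. 363–394, 2010.

[6] A. Georghiou, A. Tsoukalas, and W. Wiesemann, "On the optimality of affine decision rules in distributionally robust optimization," Optimization Online, version of June 2025.

[7] V. Leclère, "When is affine recourse universally exact in two-stage robust linear programs?" arXiv:2612.13389, 2026.

[8] D. Kuhn, W. Wiesemann, and A. Georghiou, "Primal and dual linear decision rules in stochastic and robust optimization," *Math. Program.*, vol. 130, pp. 177–209, 2011.

[9] D. Bertsimas and F. de Ruiter, "Duality in two-stage adaptive linear optimization: Faster computation and stronger bounds," *INFORMS J. Comput.*, vol. 28, no. 3, pp. 500–511, 2016.

[10] J. Qi and C. Yang, "Connecting extreme-point generation and decision rules in two-stage distributionally robust optimization," arXiv:2608.06821, 2026.

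[11] A. Georghiou, A. Tsoukalas, and W. Wiesemann, "A primal-dual lifting scheme for two-stage robust optimization," *Operat. Res.*, vol. 68, no. 2, pp. 572–590, 2020.

[12] D. Henrion and J.-B. Lasserre, "Detecting global optimality and extracting solutions in GloptiPoly," in *Positive Polynomials in Control*. Springer, 2005, pp. 293–310.

[13] Y. Ebihara, Y. Onishi, and T. Hagiwara, "Robust performance analysis of uncertain LTI systems: Dual LMI approach and verifications for exactness," *IEEE Trans. Automat. Contr.*, vol. 54, no. 5, 2009.

[14] E. Alfsen and F. Shultz, "Finding decompositions of a class of separable states," arXiv:1202.3673, 2012.

[15] E. Haapasalo, T. Heinosaari, and J.-P. Pellonpää, "When do pieces determine the whole? Extremal marginals of a completely positive map," arXiv:1209.5933, 2012.

[16] D. G. Luenberger, *Optimization by Vector Space Methods*. Wiley, 1969.

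[17] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[18] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[19] I. Pitowsky, "Correlation polytopes: Their geometry and complexity," *Math. Program.*, vol. 50, pp. 395–414, 1991.

[20] J. Chen, X. Huang, I. Kanj, and G. Xia, "Strong computational lower bounds via parameterized complexity," *J. Comput. Syst. Sci.*, vol. 72, no. 8, pp. 1346–1367, 2006.

[21] A. K. Lenstra, H. W. Lenstra, and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, vol. 261, pp. 515–534, 1982.
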